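# A Mirror Criterion for Truthful Sensing of Symmetric Markov Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a network in which each site holds one sensor and each sensor reports one noisy measurement with $k$ possible levels. The measured phenomenon is a hidden Markov random field whose law respects the symmetries of the network. The center knows only the network. For finite connected vertex-transitive networks that are large relative to $k$ and their degree, we determine when honesty can be rewarded. A mechanism that is exactly truthful for all such fields, and gives a strict incentive for at least one, exists if and only if the network has a *mirror*: a reflection whose fixed sites separate the two sides it exchanges.

When such a network has a mirror, our mechanism scores each sensor from a number of reports that depends only on $k$. No common misreporting strategy pays more than honesty, and incentives are strict for almost every Gibbs model with a finite number $q\ge k$ of hidden states. On large periodic square grids of even side, the criterion admits the four-neighbor and eight-neighbor models, and fails once interactions at distance two are added to the latter.

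**Keywords:** Mechanism Design; Peer Prediction; Participatory Sensing; Reflection Positivity

## 1. INTRODUCTION

A center that buys air quality measurements from private sensors usually cannot verify them. It can only compare reports with each other. The comparison should favor honest reports even though the center does not know how pollution is distributed or what the owners believe about it.

Radanovic and Faltings [17] address this problem with the *Logarithmic Peer Truth Serum* (logarithmic PTS), which compares the local and global frequencies of a report. Each sensor reports a single value, honesty is an equilibrium, and common misreporting does not pay. Their analysis rests on three idealizations. Nearby sensors observe exactly the same local state, distant sensors are independent given a global state, and both groups are infinitely large.

In a spatial field, no two sensors need observe the same state and no two need be independent. The standard model for this situation is a Markov random field [3], observed through noise. We ask whether finitely many reports from one snapshot of such a field can be made exactly truthful without knowledge of its law.

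The answer depends on the geometry of the network. Suppose that a reflection fixes a set of sites that separates two sides. In a symmetric Markov field, the two sides are independent and identically distributed given the states on that set. They therefore play the role of two peers observing a common state. We turn this observation into a mechanism, the *Mirror Truth Serum*. On a vertex-transitive network with a mirror that has at least $k$ sites on each side, it has the following properties:

- It is exactly truthful under every mixture of symmetric hidden Markov fields. No decay of correlations is assumed, and sensors may hold different private beliefs.
- Common uninformed reporting earns zero, and no common reporting strategy earns more than honesty.
- On the four-neighbor grid it uses $4k-3$ nearby reports and no global statistic. For Gibbs fields with nondegenerate interactions, it is strictly truthful exactly when the sensors' response has full rank.

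We also prove a converse. On a finite network without a mirror, a mechanism that is truthful for all symmetric hidden Markov fields leaves every sensor indifferent among all reports. Together, the two directions characterize the large finite vertex-transitive networks on which honesty can be rewarded (Theorem 7).

## 2. RELATED WORK

The peer prediction method [15] requires the center to know the prior. The Bayesian Truth Serum [16] avoids this by asking for predictions as well as observations. Without predictions, some assumption about beliefs is necessary [10].

Multi-task mechanisms [7, 14, 18] assume that agents answer several independent, identically distributed questions. Kong's determinant mechanism [12] achieves exact truthfulness with $2k$ such questions, and we borrow its product of two determinants. Frongillo [9] analyzes that mechanism under joint-task deviations. Aznag et al. [2] and Kong [13] study the limits of payments based on finitely many independent samples, and we use a theorem of [13] in Proposition 1. In our setting, each agent reports once and independent samples are unavailable.

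The closest mechanisms with one report per agent are the logarithmic PTS and those of Kamble et al. [11] and Chen, Feng and Yu [5]. The mechanism of [11] uses independent tasks with at least two agents each, and the number of tasks it needs depends on the prior. The mechanism of [5] applies to networks, including irregular ones. Its guarantee concerns binary signals drawn directly from a ferromagnetic Ising model with no external field, under a condition on couplings and degrees. We require a symmetric network, but allow any finite number of levels, arbitrary hidden states and interactions, and unknown sensor noise.

The inequality behind our mechanism is *reflection positivity*, a classical tool of statistical mechanics [4, 8]. Mirrors appear in graph theory as cut involutions [6], and our converse is similar in spirit to the characterization of positive graphs conjectured in [1]. To our knowledge, neither notion has previously been used for information elicitation.

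## 3. PRELIMINARIES

A *network* is a connected graph $G=(V,E)$ of bounded degree, finite or countably infinite, with one sensor at each site. Edges may carry labels, such as their lengths. A *symmetry* is an automorphism that preserves labels. The network is *homogeneous* (vertex-transitive) if every site can be mapped to every other by a symmetry.

Sensor $s$ obtains a measurement $X_s\in[k]=\{1,\dots,k\}$, where $k\ge2$. A *Markov model* consists of a hidden field $Z=(Z_v)_{v\in V}$ with values in a standard Borel space, and a *response* $\theta$ that maps hidden states to probability vectors on $[k]$. It has three properties.

- For every symmetry $h$, the field $(Z_{h(v)})_{v\in V}$ has the same law as $Z$.
- For every $S\subseteq V$, the restrictions of $Z$ to the components of $G-S$ are conditionally independent given $Z_S$.
- Given $Z$, the measurements are independent, and $X_v$ has distribution $\theta(Z_v)$.

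A *belief* is any mixture of Markov models. The mixing variable corresponds to the global state of [17]. Each sensor evaluates payments under its own belief.

A Markov model is a *Gibbs model* if there are a $\sigma$-finite measure $\nu$ and positive symmetric functions $\psi_\ell$, one per label, with the following property. For every finite $S$, the law of $Z_S$ given all other states has a density with respect to $\nu^S$ proportional to
$$\prod_{uv\in E:\ \{u,v\}\cap S\ne\emptyset}\psi_{\ell(uv)}(z_u,z_v).$$
On a finite network with $q$ hidden states, every choice of positive weights $\nu$, positive symmetric matrices $\psi_\ell$ and response $\theta$ gives a Gibbs model. "Almost every" refers to Lebesgue measure on these parameters.

A *mechanism* pays sensor $s$ a function $\tau_s$ of finitely many reports. A randomized mechanism is identified with its expectation. The gain from reporting a measurement $x$ honestly rather than as $y$ is
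$$g_s(x,y)=\mathbb E\big[\mathbb 1_{X_s=x}\,\big(\tau_s(x,X_{-s})-\tau_s(y,X_{-s})\big)\big].$$
The mechanism is *truthful* under a belief if all gains are nonnegative. It is *strictly truthful* if they are positive whenever $x\ne y$.

We write $Y_s$ for the report of $s$. A strategy is a column-stochastic matrix $T$, where $T_{yx}$ is the probability of reporting $y$ after measuring $x$. Sensors randomize independently. As in [17], we distinguish three kinds of strategy:

- *Honest reporting*: $T=I$.
- *Heuristic reporting*: all columns of $T$ are equal, so no measurement is needed.
- *Misreporting*: any other $T$.

A mechanism is *collusion resistant* under a belief if no sensor expects more when everyone uses a common $T$ than when everyone is honest.

**Definition.** A *mirror* is a partition $V=A\cup M\cup A'$ with $A\ne\emptyset$, together with a symmetry $\rho=\rho^{-1}$, such that $\rho$ fixes every site of $M$, $\rho(A)=A'$, and no edge joins $A$ to $A'$.

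## 4. DETERMINANT SCORE

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For $\mathbf x\in[k]^k$, define
$$D(\mathbf x)=\det(e_{x_1},\dots,e_{x_k}).$$
This is the sign of $\mathbf x$ if it is a permutation, and zero otherwise.

Fix a mirror. A *probe* is a list $a=(a_1,\dots,a_k)$ of distinct sites of $A$. Its image $b$ is given by $b_i=\rho(a_i)$. The *strength* of the probe under a belief is
$$\Delta=\mathbb E[D(X_a)D(X_b)].$$
For a response $\theta$, put $F(z_1,\dots,z_k)=\det(\theta(z_1),\dots,\theta(z_k))$. The usual reflection positivity argument shows that the strength is a mean square.

**Lemma 1.** *Under a Markov model,*
$$\Delta=\mathbb E[F(Z_a)F(Z_b)]=\mathbb E\big[\mathbb E[F(Z_a)\mid Z_M]^2\big].$$
*In particular, $\Delta\ge0$ under every belief.*

*Proof.* Given $Z$, the $2k$ measurements are independent, so multilinearity of the determinant gives the first equality.

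The sets $A$ and $A'$ are disjoint unions of components of $G-M$. Hence $F(Z_a)$ and $F(Z_b)$ are independent given $Z_M$. Since $\rho$ preserves the law of $Z$ and fixes $M$, the pairs $(Z_a,Z_M)$ and $(Z_b,Z_M)$ have the same law. The two conditional means therefore coincide, which gives the second equality. Finally, $\Delta$ is linear in the belief. □

A sensor controls only one entry of a determinant. The next identity shows what happens when all its possible positions are added up. Write $\mathbf x^{i\leftarrow y}$ for $\mathbf x$ with its $i$-th entry replaced by $y$.

**Lemma 2.** *For all $\mathbf x\in[k]^k$ and $x,y\in[k]$,*
$$\sum_{i=1}^k\mathbb 1_{x_i=x}\,D(\mathbf x^{i\leftarrow y})=\mathbb 1_{x=y}\,D(\mathbf x).$$

*Proof.* Let $P$ have columns $e_{x_1},\dots,e_{x_k}$. Then $P_{xi}=\mathbb 1_{x_i=x}$ and $\operatorname{adj}(P)_{iy}=D(\mathbf x^{i\leftarrow y})$. The claim is the $(x,y)$ entry of $P\operatorname{adj}(P)=\det(P)I$. □

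## 5. MIRROR TRUTH SERUM

The mechanism moves the probe so that the sensor being scored occupies each of its $k$ positions in turn. Throughout this section, $G$ is homogeneous and has a mirror with a probe $a$.

**The Mirror Truth Serum** scores sensor $s$ as follows.

- For each $i\in[k]$, fix a symmetry $h_i$ with $h_i(a_i)=s$. The pair $(h_i(a),h_i(b))$ is the $i$-th *window* of $s$.
- For each level $y$, compute from the other sensors' reports
$$u_s(y)=\frac1k\sum_{i=1}^k D\big(Y_{h_i(a)}^{\,i\leftarrow y}\big)\,D\big(Y_{h_i(b)}\big).$$
- Pay
$$\mathit{score}=2u_s(Y_s)-\sum_{y=1}^k u_s(y).$$

A window contributes only if its $k$ reflected reports are distinct and the $k-1$ other reports on the sensor's own side are distinct. One level is then missing on the sensor's side. Inserting it makes the two sides differ by a permutation, of sign $\sigma$. The sensor earns $\sigma$ from this window if it reports the missing level, and $-\sigma$ otherwise.

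For example, suppose that the reflected reports are (*low, medium, high*) and the sensor's side reads (*low*, ?, *high*). Reporting *medium* earns $1$, and any other report earns $-1$. If its side reads (*high*, ?, *low*), the signs are reversed.

The score is the average over the $k$ windows. It lies in $[-1,1]$ and uses at most $k(2k-1)$ other reports. A positive affine rescaling makes payments nonnegative without changing any comparison below.

### 5.1 Truthful Reporting

By symmetry, all $k$ windows can be moved back onto the probe without changing expectations. Lemma 2 then cancels the contribution of every false report, and Lemma 1 gives the sign of what remains.

**Theorem 1.** *Under every belief, $g_s(x,y)=2\Delta/k$ for all $s$ and all $x\ne y$, and the expected payoff under honest reporting is $\Delta$. Thus the Mirror Truth Serum is always truthful, and is strictly truthful exactly when $\Delta>0$.*

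*Proof.* Suppose that the other sensors are honest. The law of $X$ is invariant under each $h_i$, so Lemma 2 gives
$$\mathbb E[\mathbb 1_{X_s=x}\,u_s(y)]
=\frac1k\,\mathbb E\Big[\sum_i\mathbb 1_{X_{a_i}=x}\,D(X_a^{\,i\leftarrow y})\,D(X_b)\Big]
=\mathbb 1_{x=y}\,\frac{\Delta}{k}. \tag{1}$$
The subtracted sum in the score does not depend on $Y_s$. Hence $g_s(x,y)=2\Delta/k$ for $x\ne y$, and this is nonnegative by Lemma 1.

Equation (1) also gives $\mathbb E[u_s(X_s)]=\Delta$ and $\mathbb E[u_s(y)]=\Delta/k$ for every $y$. The honest payoff is therefore $2\Delta-\Delta=\Delta$. □

As an example, consider exact binary sensors along an infinite road. Let the field be a symmetric two-state Markov chain with correlation $\lambda^j$ at distance $j$. For the mirror $v\mapsto-v$ and the probe $(1,2)$,
$$\Delta=\frac{\lambda^2-2\lambda^3+\lambda^4}{4}=\frac{\lambda^2(1-\lambda)^2}{4}.$$
The same payments thus work for positively and negatively correlated neighbors.

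### 5.2 Heuristic Reporting

Reports drawn independently from one distribution produce even and odd permutations equally often. Sensors that agree not to measure therefore earn nothing on average.

**Theorem 2.** *If the other sensors use a common heuristic strategy, sensor $s$ expects zero whatever it reports. If they are honest and $s$ reports heuristically, it expects $(2/k-1)\Delta\le0$.*

*Proof.* In the first case, let $\pi$ be the common distribution of reports. In each window, $D(Y_{h_i(b)})$ is independent of the reports on the other side and has mean $\det(\pi,\dots,\pi)=0$.

In the second case, (1) gives $\mathbb E[u_s(y)]=\Delta/k$ for every $y$. Any report independent of the measurements therefore earns $2\Delta/k-\Delta$. □

### 5.3 Misreporting

A common strategy multiplies each of the two determinants by $\det T$. We compute the payoff more generally, allowing $s$ to depart from what the others do.

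**Theorem 3.** *Suppose that $s$ uses strategy $R$ and the other sensors in its windows use $T$. Put $t=\det T$ and $r=\operatorname{tr}(\operatorname{adj}(T)R)/k$. Under every belief, the expected payoff of $s$ is*
$$(2tr-t^2)\,\Delta\le\Delta.$$
*For $R=T$ it equals $(\det T)^2\Delta$, so the mechanism is collusion resistant. If $\Delta>0$, the payoff equals $\Delta$ exactly when $R=T$ is a permutation matrix.*

*Proof.* It suffices to prove the formula for a Markov model. Write $p_i=\theta(Z_{a_i})$. Moving each window back to the probe and conditioning on $Z$ gives
$$\mathbb E[u_s(Y_s)]=\frac1k\,\mathbb E\Big[\sum_i\det(Tp_1,\dots,Rp_i,\dots,Tp_k)\cdot t\,F(Z_b)\Big].$$
The sum is the derivative at $\varepsilon=0$ of $\det(T+\varepsilon R)\,F(Z_a)$, which is $kr\,F(Z_a)$. Hence $\mathbb E[u_s(Y_s)]=tr\Delta$.

Apply this formula to the $k$ constant strategies $R=e_y\mathbf 1^\top$ and add. Since $\mathbf 1^\top\operatorname{adj}(T)=\mathbf 1^\top T\operatorname{adj}(T)=t\mathbf 1^\top$, we obtain $\sum_y\mathbb E[u_s(y)]=t^2\Delta$. This proves the payoff formula. If $R=T$, then $r=t$.

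By Hadamard's inequality, the determinant of a stochastic matrix has absolute value at most $1$, with equality only for permutation matrices. The number $r$ is the average of $k$ such determinants, each obtained by replacing one column of $T$ with the corresponding column of $R$. Therefore
$$2tr-t^2=r^2-(r-t)^2\le1.$$
Equality holds exactly when $r=t=\pm1$. This means that $T$ is a permutation matrix and $\operatorname{tr}(T^{-1}R)=k$, that is, $R=T$. □

Theorem 3 makes no assumption about sensors outside the windows of $s$, so it also covers the interior of regions that adopt different conventions. Suppose, for instance, that $k$ equally populated regions each report a different constant. The logarithmic PTS pays their interior sensors $\log k$, which is at least the honest payoff. The Mirror Truth Serum pays zero to every sensor whose windows lie within one region.

## 6. STRICT INCENTIVES

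It remains to show that $\Delta$ is positive. We first give an exact criterion for probes placed directly against the mirror. We then treat general networks.

### 6.1 Full Rank Responses

In a Gibbs model, the response has *full rank* if its $k$ coordinate functions are linearly independent modulo $\nu$-null sets. An interaction $\psi$ is *nondegenerate* if the following holds: whenever $\int\psi(z,w)f(z)\,\nu(dz)$ converges absolutely and vanishes for almost every $w$, we have $f=0$ almost everywhere. With finitely many states, this says that the matrix $\psi$ is invertible.

Nondegenerate interactions let the states on the mirror detect every nonzero function of the adjacent states, including $F$.

**Theorem 4.** *Suppose that for each $i$ there is a site $m_i\in M$ whose only neighbor in $A$ is $a_i$. In a Gibbs model with nondegenerate interactions, $\Delta>0$ if and only if the response has full rank.*

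*Proof.* Choose a probability measure $\nu'$ equivalent to $\nu$. Expanding both determinants gives
$$\int F^2\,d\nu'^{\,k}=k!\,\det\Big(\int\theta_x\theta_y\,d\nu'\Big)_{x,y}.$$
Thus $F$ vanishes almost everywhere exactly when the response lacks full rank. In that case $\Delta=0$.

Conversely, suppose that $\Delta=0$. Let $\mathcal G$ be the $\sigma$-field generated by the states outside $A\cup\{m_1,\dots,m_k\}$, and write $Z_m=(Z_{m_1},\dots,Z_{m_k})$. The Markov property and Lemma 1 give
$$\mathbb E[F(Z_a)\mid\mathcal G,Z_m]=\mathbb E[F(Z_a)\mid Z_M]=0. \tag{2}$$

Condition on $\mathcal G$. The vector $Z_a$ then has a positive density $p(z)$, because its density given all other states is positive. The only edges between $A$ and the sites $m_i$ are the edges $a_im_i$. Denote their interactions by $\psi_i$. The Gibbs property at $\{m_1,\dots,m_k\}$ shows that $(Z_a,Z_m)$ has joint density
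$$\frac{p(z)}{C(z)}\,\beta(w)\prod_i\psi_i(z_i,w_i),$$
where $\beta>0$ collects the other interactions at these sites and $C>0$ is a normalizer. By (2),
$$\int \frac{F(z)p(z)}{C(z)}\prod_i\psi_i(z_i,w_i)\,\nu^k(dz)=0$$
for almost every $w$. The integral converges absolutely for almost every $w$, since $F$ is bounded.

By Fubini's theorem, nondegeneracy can be applied one coordinate at a time. It gives $Fp/C=0$ almost everywhere. Hence $F=0$ almost everywhere, and the response lacks full rank. □

For $k\ge3$, full rank is stronger than the stochastic relevance assumed in [17]. However, no collusion resistant mechanism based on finitely many reports can do without it. We deduce this from the following result of Kong [13, Theorems A and B].

> Let $k,q\ge2$, and let $P$ be a polynomial on the nonnegative $k\times q$ matrices of total mass one. Suppose that $P$ vanishes at matrices of rank one and that $P(TU)\le P(U)$ for every column-stochastic $k\times k$ matrix $T$. Then $P$ vanishes at every matrix of rank less than $k$.

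**Proposition 1.** *Fix a hidden field with $q\ge2$ states and a mechanism that is collusion resistant for every response. If the $k\times q$ response matrix has rank less than $k$, honest reporting pays exactly as much as common heuristic reporting.*

*Proof.* A sensor's honest payoff is a polynomial $\Phi(\theta)$, say of degree at most $n$, and $\Phi(T\theta)\le\Phi(\theta)$. Responses with equal columns can be transformed into each other, so they share one value $\Phi_0$. This is the heuristic payoff.

For a matrix $U$ with positive column sums $c_1,\dots,c_q$, put
$$P(U)=(c_1\cdots c_q)^n\big(\Phi(U\operatorname{diag}(c)^{-1})-\Phi_0\big).$$
This is a polynomial. It satisfies the hypotheses of Kong's result when all column sums are positive, and hence everywhere by continuity. Taking $U=\theta/q$ proves the claim. □

### 6.2 General Networks

Call a probe a *ray* if it is a path and each $a_i$ is at distance $i$ from $M$. Call it a *comb* if its sites are adjacent to $M$ and at pairwise distance at least $3$. A deep mirror has a ray and a wide mirror has a comb. Several copies of a small mirror combine into a wide one.

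**Lemma 3.** *For all $k$ and $d$ there is $N_0(k,d)$ with the following property. If a finite homogeneous network of degree $d$ has a mirror and at least $N_0$ sites, then it has a mirror with a ray or a comb.*

*Proof.* We may assume that $A$ is connected. Otherwise, keep $\rho$ on one component of $A$ and its image, and fix all other sites. Since $G$ is connected, some $a_0\in A$ is adjacent to some $m\in M$. Then $\rho(a_0)$ is also adjacent to $m$, so $d\ge2$.

If a site of $A$ is at distance at least $k$ from $M$, a shortest path from it to $M$ contains a ray. If more than $(k-1)(d^2+1)$ sites of $A$ are adjacent to $M$, we can choose a comb greedily, because a ball of radius $2$ has at most $d^2+1$ sites.

In the remaining case, $|A|\le K:=(k-1)(d^2+1)d^k$. All of $A\cup A'$ then lies within distance $K$ of $m$. If $N_0$ is large enough, homogeneity provides symmetries $f_1,\dots,f_k$ such that the sites $f_i(m)$ are at pairwise distance at least $2K+3$.

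The sets $f_i(A\cup A'\cup\{m\})$ are then at pairwise distance at least $3$. Hence the product of the reflections $f_i\rho f_i^{-1}$ is a mirror with side $\bigcup_i f_i(A)$. It fixes each $f_i(m)$, so the sites $f_i(a_0)$ form a comb. □

**Theorem 5.** *On a finite network, let the probe be a ray or a comb. For every $q\ge k$, almost every Gibbs model with $q$ states has $\Delta>0$.*

*Proof.* Fix states $z_M$ on the mirror and consider
$$J=\sum_{z_A\in[q]^A}F(z_a)\prod_{v\in A}\nu(z_v)\prod_{uv\text{ meeting }A}\psi_{\ell(uv)}(z_u,z_v).$$
For positive parameters, the event $Z_M=z_M$ has positive probability, and $\mathbb E[F(Z_a)\mid Z_M=z_M]$ is a positive multiple of $J$. By Lemma 1, $J\ne0$ implies $\Delta>0$.

Since $J$ is a polynomial in the parameters, it suffices to find $z_M$ and one parameter choice, not necessarily positive, for which $J\ne0$. Take $\nu$ uniform on $[k]$ and zero elsewhere, $\theta(z)=e_z$ for $z\in[k]$, and the same $\psi$ for all labels. Then $F(z_a)=D(z_a)$.

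*A ray with $k\ge3$.* Take $z_M\equiv1$ and $\psi(z,w)=\mathbb 1_{|z-w|\le1}$. In a nonzero term, $z_a$ is a permutation whose consecutive entries differ by $1$, so it is monotone. Since $z_{a_1}\le2$, it must be $(1,\dots,k)$. All terms are therefore nonnegative. The assignment $z_v=\min\{\operatorname{dist}(v,M),k\}$ gives a positive term.

*A ray with $k=2$.* Take $z_M\equiv1$, with $\psi(1,1)=0$ and all other entries of $\psi$ equal to $1$. This forces $z_{a_1}=2$, so all terms are nonpositive. Assigning $1$ to $a_2$ and $2$ to the rest of $A$ gives a negative term.

*A comb.* Let $a_j$ have $d_j\ge1$ neighbors in $M$, and give all of them state $j$. These sets of neighbors are disjoint. Give the rest of $M$ state $1$. Take $\psi=1+\varepsilon U$, where $U(z,w)=k\mathbb 1_{z=w}-1$, and expand $J$ over sets of edges.

If an edge set misses two probe sites, its term vanishes by antisymmetry of $D$. No edge meets two probe sites. A contributing set of $k-1$ edges therefore misses one site $a_i$ and has one edge at each other $a_j$. These edges have no endpoints in common. If one of them has its second endpoint in $A$, averaging over that endpoint gives zero. So all of them end in $M$.

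Let $\bar e=\mathbf 1/k$. The average of $e_zU(z,j)$ over $z\in[k]$ is $e_j-\bar e$. The matrix with $\bar e$ in column $i$ and $e_j-\bar e$ in every other column $j$ has determinant $1/k$. Hence the coefficient of $\varepsilon^{k-1}$ in $J$ is
$$\frac1k\sum_i\prod_{j\ne i}d_j>0,$$
and $J\ne0$ for some $\varepsilon$. □

## 7. NETWORKS WITHOUT A MIRROR

Take any pattern of measurements and move it by a uniformly random symmetry. No mechanism that is truthful for all of these fields can give a strict incentive, because their average is independent noise. We show that, without a mirror, each of them is a Markov model.

**Theorem 6.** *Let $G$ be a finite network without a mirror, not necessarily homogeneous. If a mechanism is truthful under every Markov model, then $g_s(x,y)=0$ for all $s,x,y$ under every belief.*

*Proof.* Let $H$ be the group of symmetries. For $S\subseteq V$, let $H_S$ be the subgroup that fixes $S$ pointwise. Each $f\in H_S$ permutes the components of $G-S$.

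Suppose that $f(C)=C'\ne C$ for a component $C$. Define $\rho$ to be $f$ on $C$, $f^{-1}$ on $C'$, and the identity elsewhere. An edge meeting $C$ lies in $C\cup S$, where $\rho=f$. An edge meeting $C'$ lies in $C'\cup S$, where $\rho=f^{-1}$. All other edges are fixed. Thus $\rho$ is a symmetry, and it defines a mirror with sides $C$ and $C'$. This is a contradiction.

So $f$ preserves each component $C$. By the same check on edges, the map equal to $f$ on $C$ and to the identity elsewhere is a symmetry. Consequently, $H_S$ is the direct product of the groups $H^C$ of symmetries that fix every site outside $C$.

Now draw $h$ uniformly from $H$ and define a hidden field with state space $V$ by
$$Z_v=h(v). \tag{3}$$
Its law is invariant under symmetries. Given $Z_S$, the element $h$ is uniform on a coset $h_0H_S$. Thus $h=h_0\prod_C h_C$, with independent uniform $h_C\in H^C$. The restriction of $Z$ to $C$ depends only on $h_C$, so $Z$ has the Markov property.

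For any pattern $c\in[k]^V$, the response $\theta(v)=e_{c(v)}$ therefore gives a Markov model in which $X=c\circ h$. Fix $s$ and define
$$\varphi_{xy}(c)=\mathbb 1_{c_s=x}\big(\tau_s(x,c_{-s})-\tau_s(y,c_{-s})\big),\qquad
\gamma_{xy}(c)=\frac1{|H|}\sum_{h\in H}\varphi_{xy}(c\circ h).$$
Truthfulness in these models says that $\gamma_{xy}(c)\ge0$ for all $x,y,c$. On the other hand,
$$\sum_c\big(\gamma_{xy}(c)+\gamma_{yx}(c)\big)=\sum_c\big(\varphi_{xy}(c)+\varphi_{yx}(c)\big)=0,$$
because the terms with a given $c_{-s}$ cancel. Hence $\gamma_{xy}$ vanishes identically.

Under any belief, the law of $X$ is invariant under $H$. Therefore $g_s(x,y)=\mathbb E[\varphi_{xy}(X)]=\mathbb E[\gamma_{xy}(X)]=0$. □

Combining the two directions gives our main result.

**Theorem 7.** *Let $k\ge2$, and let $G$ be a finite homogeneous network of degree $d$ with at least $N_0(k,d)$ sites. The following are equivalent.*

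1. *$G$ has a mirror.*
2. *Some mechanism is truthful under every belief and has a positive gain for at least one belief, sensor and pair of levels.*
3. *Some mechanism is truthful and collusion resistant under every belief, pays zero in expectation for common heuristic reporting, and scores each sensor using at most $k(2k-1)$ other reports. For every $q\ge k$, the same mechanism is strictly truthful, with positive honest payoff, under almost every Gibbs model with $q$ states.*

*Proof.* If statement 1 holds, Lemma 3 supplies a ray or a comb. Theorems 1, 2, 3 and 5 then give statement 3. Statement 3 implies statement 2, and statement 2 implies statement 1 by Theorem 6. □

The hidden field (3) does not have full support. On many networks, the impossibility persists when only Gibbs models are considered.

**Proposition 2.** *Let $G$ be finite. Suppose that every map $V\to V$ sending edges to edges with the same label is a bijection. Then the conclusion of Theorem 6 holds for every mechanism that is truthful under almost every Gibbs model with $|V|$ states.*

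*Proof.* Gains are continuous in the parameters, so the mechanism is truthful under all such models. Take state space $V$ and uniform $\nu$. Let $\psi_\ell(u,v)=1$ if $uv$ is an edge with label $\ell$, and $\psi_\ell(u,v)=\varepsilon$ otherwise.

As $\varepsilon\to0$, the law of $Z$ tends to the uniform law on maps that preserve labeled edges. By assumption, these maps are the symmetries, so the limit is (3). Thus $\gamma_{xy}(c)\ge0$ for every pattern $c$, and the remainder of the proof of Theorem 6 applies. □

## 8. SENSOR GRIDS

We apply these results to the periodic $n\times n$ grid, with edges labeled by length.

**Four neighbors.** Let all edges have length $1$, and let $n\ge\max\{4,k\}$ be even. The reflection $(i,j)\mapsto(-i,j)$ is a mirror that fixes columns $0$ and $n/2$. The probe $a_j=(1,j)$ satisfies the hypothesis of Theorem 4 with $m_j=(0,j)$.

Choose translations for the symmetries $h_i$. A sensor is then scored from a vertical segment of $2k-1$ sites centered on it and a parallel segment two columns away. With four pollution levels, this takes $13$ other reports. Theorems 1–4 apply equally to the infinite grid, and hence to every sensor in a finite patch of it whose windows lie inside the patch.

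As a physical example, let concentrations on the periodic grid evolve by
$$dZ=(\mu\mathbf 1-QZ+WZ)\,dt+\eta\,dB,\qquad Q=\kappa I+\delta L.$$
Here $L$ is the graph Laplacian, $\delta>0$ is the diffusion rate, and $\kappa>0$ is the decay rate. Emissions have mean $\mu$ and independent Brownian fluctuations of size $\eta>0$. The antisymmetric, translation-invariant matrix $W$ represents a uniform wind.

Since $W$ commutes with $Q$, the matrix $\Sigma=\eta^2Q^{-1}/2$ solves
$$(W-Q)\Sigma+\Sigma(W-Q)^\top+\eta^2I=0.$$
The stationary field is therefore Gaussian, with constant mean and covariance $\Sigma$. After centering, it is a Gibbs field with $\psi(z,w)=\exp(2\delta zw/\eta^2)$. This interaction is nondegenerate by uniqueness of the two-sided Laplace transform.

Suppose that a sensor records which of $k$ intervals, partitioning the line and each of positive length, contains the concentration plus independent Gaussian noise. This response has full rank, because Gaussian convolution is injective on bounded functions. One fixed mechanism is thus strictly truthful for all values of the diffusion, decay, wind, emission, threshold and noise parameters.

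**Eight neighbors.** After adding edges of length $\sqrt2$, the same reflection is still a mirror. For even $n\ge3k$, the sites $(1,3j)$ form a comb. Theorems 1–3 and 5 therefore apply.

**Twelve or more neighbors.** Edges of length $2$ jump over the fixed columns. The next result shows that no other construction can take the mirror's place.

**Corollary.** *Let $n\ge5$, and let the periodic grid contain all edges of lengths $1$, $\sqrt2$ and $2$. A mechanism that is truthful under almost every Gibbs model with $n^2$ states has zero gains under every belief.*

*Proof.* Let $f$ preserve labeled edges, and let $\mathbf i,\mathbf j$ be the horizontal and vertical unit vectors. Put
$$\alpha(v)=f(v+\mathbf i)-f(v),\qquad \beta(v)=f(v+\mathbf j)-f(v).$$
These are unit steps. The edges of length $2$ force $\alpha(v+\mathbf i)=\alpha(v)$ and $\beta(v+\mathbf j)=\beta(v)$. The diagonal edges force $\alpha(v)\perp\beta(v)$, and they make
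$$\alpha(v)+\beta(v+\mathbf i)=\beta(v)+\alpha(v+\mathbf j)$$
a diagonal step.

A diagonal step splits into two unit steps in only one way, up to order. Hence $\alpha(v+\mathbf j)=\alpha(v)$ and $\beta(v+\mathbf i)=\beta(v)$. So $\alpha$ and $\beta$ are constant and perpendicular, and $f$ is a bijection. Proposition 2 applies. □

## 9. CONCLUSION

We have shown that exact, prior-free incentives are possible with one report per sensor, even when no two sensors observe the same state and none are independent. For symmetric hidden Markov fields on large finite homogeneous networks, they exist precisely when the network has a mirror. Whenever they exist, resistance to common misreporting can be obtained as well.

The results have several limits. Symmetric beliefs exclude prior knowledge about particular sites. The strength $\Delta$ can be very small, so covering measurement costs may require large payments. Collusion that varies from site to site within a window is not covered. The impossibility concerns exact truthfulness and does not exclude approximate mechanisms.

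Two questions remain. The first is whether Gibbs models alone force the impossibility on every network without a mirror. The second is whether stochastic relevance can replace full rank if collusion resistance is given up.

## REFERENCES

[1] O. Antolín Camarena, E. Csóka, T. Hubai, G. Lippner, and L. Lovász. Positive graphs. *European Journal of Combinatorics*, 52, 2016.

[2] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

[3] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36(2), 1974.

[4] M. Biskup. Reflection positivity and phase transitions in lattice spin models. In *Methods of Contemporary Mathematical Statistical Physics*. Springer, 2009.

[5] Y. Chen, S. Feng, and F.-Y. Yu. Carrot and stick: Eliciting comparison data and beyond. arXiv:2410.23243, 2024.

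[6] D. Conlon and J. Lee. Finite reflection groups and graph norms. *Advances in Mathematics*, 315, 2017.

[7] A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *Proceedings of WWW*, 2013.

[8] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon. Phase transitions and reflection positivity. I. *Communications in Mathematical Physics*, 62, 1978.

[9] R. Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.

[10] R. Jurca and B. Faltings. Incentives for answering hypothetical questions. In *Workshop on Social Computing and User Generated Content*, 2011.

[11] V. Kamble, D. Marn, N. Shah, A. Parekh, and K. Ramchandran. A truth serum for large-scale evaluations. arXiv:1507.07045, 2018 version.

[12] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *Proceedings of SODA*, 2020.

[13] Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

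[14] Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019.

[15] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.

[16] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306(5695), 2004.

[17] G. Radanovic and B. Faltings. Incentive schemes for participatory sensing. In *Proceedings of AAMAS*, 2015.

[18] V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In *Proceedings of EC*, 2016.
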